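\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{SoS with Squares Cubic in Each Basis Needs\\ Polynomial Degree to Detect the MUB Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarkar showed that degree-four Sum-of-Squares in vector coordinates puts no bound on the number $m$ of mutually unbiased bases in $\C^d$. We raise this lower bound from four to a power of $d$, under one restriction: every polynomial that is squared has degree at most three in the variables of any single basis. For every $m$, such a refutation has total degree greater than $d^{1/6}/2$, and at least $2d+4$ when $d$ is a prime power. This holds even when the quartic and the $2\times2$ semidefinite encodings are used together. The restriction cannot be relaxed from three to four. For $m\ge d+2$, each encoding has a degree-eight refutation that squares polynomials quartic in each basis, and eight is the least possible degree. The main construction gives, in every dimension, consistent distributions on any $\lfloor d^{1/6}/4\rfloor$ of the vectors that satisfy unbiasedness exactly and completeness in conditional expectation. In Sarkar's centered projector system with $m\ge d+2$, requiring the squared polynomials to be affine in each basis raises the refutation degree from four to exactly $2d^2$.
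\end{abstract}

\section{Introduction}

Orthonormal bases $B_1,\ldots,B_m$ of $\C^d$ are \emph{mutually unbiased} if
\[
|\ip{v}{w}|^2=\frac1d
\]
whenever $v$ and $w$ lie in different bases. Let $N(d)$ be the largest number of mutually unbiased bases (MUBs) in $\C^d$. Then $3\le N(d)\le d+1$ for all $d\ge2$, and $N(d)=d+1$ for prime powers \cite{WF,KR}.

Open Problem 23 of \cite{Random} describes two encodings of MUBs in the coordinates of the vectors, one by quartic equations and one by $2\times2$ semidefinite constraints. Sarkar \cite{Sarkar} proved that neither has a degree-four Sum-of-Squares (SoS) refutation, however large $m$ is. He also gave a degree-four refutation for $m>d+1$ in the projector variables $P=vv^*$. Substituting $vv^*$ into that certificate gives degree eight in the quartic encoding, so total degree alone leaves little room to improve his lower bound. The certificate has a special feature, however: the polynomials it squares have degree four in a single basis.

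Our main result is that avoiding this feature costs polynomial degree. Call a refutation \emph{basiswise cubic} if every polynomial it squares has degree at most three in each basis separately. These polynomials may involve all $m$ bases, and the multipliers of the equations are limited only in total degree. Put
\[
t(d)=\max\bigl\{N(d),\ \lfloor d^{1/6}/4\rfloor\bigr\}.
\]
Theorem~\ref{thm:main} shows that, for every $m$, a basiswise cubic refutation has degree at least $2t(d)+2$. Every refutation of degree at most seven is basiswise cubic, so this contains both lower bounds of \cite{Sarkar}. It also covers Nullstellensatz refutations, which have no squares.

The proof has two parts. A symmetry argument reduces positivity on basiswise cubic squares of degree $2t$ to positivity on squares that involve only $t$ vectors. We then need consistent distributions on sets of $t$ vectors. Independent Haar bases, as used in \cite{Sarkar}, do not suffice, because they are unbiased only on average. Genuine MUBs work for $t\le N(d)$, but the tensor product construction supplies only three of them when $d\equiv2\pmod4$. For general $d$ we build the distributions directly, by prescribing the Fourier coefficients of the phases of the Gram matrix.

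We also show that the restriction is sharp. When $m\ge d+2$, degree four in each basis permits a refutation of total degree eight in either encoding. For prime powers $d\ge3$, every degree-eight refutation of the quartic encoding must square a polynomial that is quartic in at least $d+2$ different bases. In the centered projector system of \cite{Sarkar}, the analogous restriction costs exactly degree $2d^2$.

Earlier work on relaxations of the MUB problem includes the dual bounds of Bandeira, Doppelbauer, and Kunisky for positive definite functions \cite{BDK} and the noncommutative hierarchy of Gribling and Polak \cite{GP}. To our knowledge, \cite{Sarkar} gives the best previous lower bound for arbitrary $m$ in the encodings considered here. Consistent local distributions are a standard tool for Sherali--Adams lower bounds, for instance for the pigeonhole principle \cite{DMR}. Garl\'ik, Gryaznov, Ren, and Tzameret use them for the weak rank principle \cite{GGRT}, and Kunisky and Yu prove SoS lower bounds for that principle \cite{KY}. Using symmetry to reduce positivity to a few indices is also an established idea; see Potechin \cite{Potechin}. Our bookkeeping of phases extends that of \cite{Sarkar}.

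\section{Vector-coordinate systems and basiswise cubic refutations}

Fix $d\ge2$ and $m\ge1$, and let $\V=[m]\times[d]$ be the set of \emph{labels}. Write $k(a)$ for the first coordinate of $a\in\V$. For $S\subseteq\V$, put $S_k=\{a\in S:k(a)=k\}$, so that $\V_k$ labels the $k$th basis. Each label carries a vector variable $v_a\in\C^d$, and we write
\[
v_S=(v_a)_{a\in S},\qquad z_{ab}=\ip{v_a}{v_b}=v_a^*v_b,\qquad P_a=v_av_a^*.
\]
Polynomials have complex coefficients and are taken in the coordinates and their conjugates. The constraints are
\begin{align}
z_{ab}&=\delta_{ab} && (k(a)=k(b)),\tag{O}\\
|z_{ab}|^2&=1/d && (k(a)\ne k(b)),\tag{U}\\
M_{ab}:=\begin{pmatrix}1/\sqrt d&z_{ab}\\ z_{ba}&1/\sqrt d\end{pmatrix}&\succeq0 && (k(a)\ne k(b)),\tag{M}\\
\sum_{a\in\V_k}P_a&=I && (k\in[m]).\tag{C}
\end{align}
The \emph{quartic formulation} is (O) with (U), and the \emph{semidefinite formulation} is (O) with (M). We prove the lower bound for the \emph{combined system}, which contains all four families. It then applies to both formulations.

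A \emph{refutation of degree at most $r$} is an identity
\begin{equation}\label{eq:ref}
-1=\sum_i|f_i|^2+\sum_j g_j^*M_{a_jb_j}g_j+\sum_s h_se_s,
\end{equation}
where the $e_s=0$ are scalar equality constraints, the $g_j$ are vectors of two polynomials, and
\[
2\deg f_i\le r,\qquad 2\deg g_j+2\le r,\qquad \deg h_s+\deg e_s\le r.
\]
For $r=4$ this is the convention of \cite{Sarkar}. The \emph{basis degree} of a polynomial is the maximum over $k$ of its total degree in $v_{\V_k}$. The refutation is \emph{basiswise cubic} if all $f_i$ and all entries of the $g_j$ have basis degree at most three.

The \emph{charge} of a monomial at $a$ is its degree in $v_a$ minus its degree in $\overline{v_a}$. A monomial is \emph{balanced} if all its charges are zero.

\section{The pseudoexpectation of a local model}

A \emph{$t$-local model} assigns to each $S\subseteq\V$ with $|S|\le t$ a probability measure $\mu_S$ on $(\C^d)^S$, subject to four conditions.
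\begin{enumerate}[label=(L\arabic*)]
\item Under $\mu_S$, the constraints (O) and (U) among the labels of $S$ hold almost surely.
\item If $S'\subseteq S$, then $\mu_{S'}$ is the marginal of $\mu_S$.
\item The family is invariant under multiplying individual vectors by phases, and under permuting the labels within a basis.
\item If $|S|<t$ and $x\in\V_k\setminus S$, then under $\mu_{S\cup\{x\}}$,
\[
\E[P_x\mid v_S]=\frac{I-\sum_{y\in S_k}P_y}{d-|S_k|}.
\]
\end{enumerate}

\begin{lemma}\label{lem:genuine}
For every $m$, there is an $N(d)$-local model.
\end{lemma}

\begin{proof}
Fix $N=N(d)$ MUBs. Given $K\subseteq[m]$ with $|K|\le N$, assign bases to the elements of $K$ by a uniformly random injection. Order each basis at random, and multiply its vectors by independent uniform phases. These laws are consistent as $K$ varies, and their marginals define $\mu_S$ for every $S$ that meets at most $N$ bases. Conditions (L1)--(L3) are immediate. Given the injection and $v_S$, the projector $P_x$ is uniform among the $d-|S_k|$ unused projectors of its basis. This gives (L4).
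\end{proof}

Fix a $t$-local model. A balanced monomial of degree at most $2t+1$ involves a set $S$ of at most $t$ labels, and we let $\Et$ of it be its expectation under $\mu_S$. On the other monomials of degree at most $2t+1$, set $\Et=0$. Extend linearly. Then $\Et[1]=1$, and $\Et$ has the symmetries in (L3). By (L2) and (L3),
\begin{equation}\label{eq:local}
\Et[p]=\int p\,d\mu_S
\qquad\text{if $p$ depends only on $v_S$, $|S|\le t$, and $\deg p\le2t+1$.}
\end{equation}

\begin{lemma}\label{lem:ideal}
If $e=0$ is one of the constraints \textup{(O)}, \textup{(U)}, \textup{(C)} and $\deg h+\deg e\le2t+1$, then $\Et[he]=0$.
\end{lemma}

\begin{proof}
We may take $h$ to be a monomial. All monomials of $he$ then have the same charges, so we may assume that they are balanced.

For (O) and (U), a top-degree monomial of $he$ involves every label occurring in $h$ or $e$. There are thus at most $t$ such labels, and \eqref{eq:local} and (L1) apply.

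For (C), the monomial $h$ is balanced of degree at most $2t-1$, so its set of labels $S$ has $|S|<t$. If $S_k=\V_k$, use (L1). Otherwise, summing (L4) over $x\in\V_k\setminus S$ gives
\[
\sum_{x\in\V_k\setminus S}\Et[hP_x]=\Et\Bigl[h\Bigl(I-\sum_{y\in S_k}P_y\Bigr)\Bigr].\qedhere
\]
\end{proof}

\section{A localization lemma for basiswise cubic squares}

A basiswise cubic polynomial can involve all $md$ vectors, so \eqref{eq:local} does not apply to its square. The next lemma replaces it by polynomials in few vectors. It rests on the fact that a balanced monomial of degree at most three is constant or is an entry of one projector.

\begin{lemma}[Localization]\label{lem:localize}
Let $W\subseteq\V$, and let $M$ be a Hermitian matrix of polynomials in $v_W$. Let $g$ be a vector of polynomials with $2\deg g+\deg M\le2t+1$ and with degree at most three in $v_{\V_k\setminus W}$ for every $k$. Then $\Et[g^*Mg]$ is a finite sum of terms $\Et[h^*Mh]$, where each $h$ satisfies the same hypotheses, $\deg h\le\deg g$, and there is a set $S\subseteq\V\setminus W$ such that
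\begin{enumerate}[label=\textup{(\alph*)}]
\item $h$ depends only on $v_{W\cup S}$;
\item every monomial of $h$ has degree at least $|S|$ in $v_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B(g,g')=\Et[g^*Mg']$. Split $g$ according to the charges of its monomials at the labels outside $W$. Different parts are $B$-orthogonal, so we may assume there is only one. Let $C$ be the set of labels outside $W$ at which its charge is nonzero.

Fix $k$ such that $J=\V_k\setminus(W\cup C)$ is nonempty. In each monomial of $g$, the variables $v_J$ form a balanced monomial of degree at most three. Hence
\[
g=g_0+\sum_{i\in J}\Phi_i(P_i),
\]
where the $\Phi_i$ are linear maps, and neither $g_0$ nor the coefficients of the $\Phi_i$ involve $v_J$. Define
\[
\Phi=\frac1{|J|}\sum_{i\in J}\Phi_i,\qquad
\Psi_i=\Phi_i-\Phi,\qquad
g_1=g_0+\Phi\Bigl(I-\sum_{a\in\V_k\setminus J}P_a\Bigr).
\]
The difference between $g$ and $g_1+\sum_i\Psi_i(P_i)$ is $\Phi(\sum_{a\in\V_k}P_a-I)$, which is null for $B$ by Lemma~\ref{lem:ideal}. If $|J|=1$, we simply replace $g$ by $g_1$. Otherwise, choose distinct $p,q\in J$.

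The form $B$ is invariant under permutations of $J$, and $\sum_i\Psi_i=0$. Therefore
\[
\sum_iB\bigl(g_1,\Psi_i(P_i)\bigr)=\sum_iB\bigl(g_1,\Psi_i(P_p)\bigr)=0,
\]
and
\begin{align*}
\sum_{i,j}B\bigl(\Psi_i(P_i),\Psi_j(P_j)\bigr)
&=\sum_iB\bigl(\Psi_i(P_p),\Psi_i(P_p)\bigr)+\sum_{i\ne j}B\bigl(\Psi_i(P_p),\Psi_j(P_q)\bigr)\\
&=\sum_i\Bigl[B\bigl(\Psi_i(P_p),\Psi_i(P_p)\bigr)-B\bigl(\Psi_i(P_p),\Psi_i(P_q)\bigr)\Bigr].
\end{align*}
With $h_i=\Psi_i(P_p-P_q)/\sqrt2$, it follows that
\[
B(g,g)=B(g_1,g_1)+\sum_{i\in J}B(h_i,h_i).
\]
The polynomial $g_1$ does not involve $v_J$. Each $h_i$ involves $v_J$ only through $(v_p,v_q)$ and is homogeneous of degree two in this pair. The step preserves the charges outside $W$ and the degree hypotheses. It also preserves independence of, or homogeneity in, any set of vectors from other bases.

Apply the step to each basis in turn. For a resulting polynomial $h$, let $S$ consist of $C$ and the pairs $\{p,q\}$ that $h$ has acquired. Every monomial of $h$ has positive degree at each label of $C$ and degree two in each pair. This proves (a) and (b).
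\end{proof}

\begin{theorem}[Local models give lower bounds]\label{thm:transfer}
If a $t$-local model exists, then the combined system has no basiswise cubic refutation of degree at most $2t+1$.
\end{theorem}

\begin{proof}
Apply $\Et$ to \eqref{eq:ref}. The equality terms vanish by Lemma~\ref{lem:ideal}, so it suffices to show that the other terms are nonnegative.

For $|f|^2$, use Lemma~\ref{lem:localize} with $W=\varnothing$ and $M=1$. Each nonzero $h$ has $|S|\le\deg f\le t$, so $\Et[|h|^2]\ge0$ by \eqref{eq:local}.

For $g^*M_{ab}g$, take $W=\{a,b\}$. Now $|S|\le\deg g\le t-1$. If $|S|\le t-2$, then \eqref{eq:local} applies to $W\cup S$, and $M_{ab}\succeq0$ almost surely by (L1). If $|S|=t-1$, then (b) forces $h$ to be independent of $v_a$ and $v_b$. The off-diagonal terms of $h^*M_{ab}h$ then have nonzero charge at $a$, and
\[
\Et[h^*M_{ab}h]=d^{-1/2}\int\|h\|^2\,d\mu_S\ge0.\qedhere
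\]
\end{proof}

\section{Local models in every dimension}

Throughout this section, $t$ is an integer with $1\le t\le d^{1/6}/4$. For $S\subseteq\V$, let $\T_S$ be the torus of phases $u_{ab}=\overline{u_{ba}}$, where $a,b\in S$ lie in different bases. Put
\[
G_{ab}=\begin{cases}\delta_{ab},&k(a)=k(b),\\ u_{ab}/\sqrt d,&k(a)\ne k(b).\end{cases}
\]
Vectors with Gram matrix $G$ satisfy (O) and (U) for any choice of phases. The task is to choose a law for the phases that gives (L4). The $(a,b)$ matrix element of the right side of (L4) is
\[
R^{S,k}_{ab}=\frac{G_{ab}-\sum_{y\in S_k}G_{ay}G_{yb}}{d-|S_k|},\qquad a,b\in S.
\]
Adding a label $y\notin S$ leaves this expression unchanged if $k(y)\ne k$. If $k(y)=k$, then
\begin{equation}\label{eq:add}
R^{S\cup\{y\},k}_{ab}=\frac{rR^{S,k}_{ab}-G_{ay}G_{yb}}{r-1},\qquad r=d-|S_k|.
\end{equation}

Draw a character $\chi$ of $\T_\V$ as a directed multigraph without opposite edges, in which $u_{ab}^n$ with $n>0$ contributes $n$ edges from $a$ to $b$. Let $\supp\chi$ be the set of non-isolated vertices. A vertex $x$ is \emph{simple} if exactly one edge enters it and exactly one leaves it. In that case $\chi=Fu_{ax}u_{xb}$, where $a\ne b$ and $F$ is a character not involving $x$.

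\begin{lemma}[Prescribed Fourier coefficients]\label{lem:Lambda}
There is a linear functional $\Lambda$ on the span of the characters with $|\supp\chi|\le t$ such that $\Lambda(1)=1$ and the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|S|<t$, $x\in\V_k\setminus S$, $a,b\in S$, and $F$ is a trigonometric polynomial on $\T_S$, then
\[
\Lambda(FG_{ax}G_{xb})=\Lambda(FR^{S,k}_{ab}).
\]
\item $\Lambda(\chi)=0$ if $\chi\ne1$ has no simple vertex.
\item $\Lambda$ is invariant under permuting labels within a basis, and $\Lambda(\overline\chi)=\Lambda(\chi)\in\R$. Moreover, $\Lambda(\chi)=0$ unless every vertex has equal in-degree and out-degree.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Lambda$ has been constructed on supports of size less than $n$, with (i) valid for $|S|+1<n$. Let $\chi$ have support $V$ of size $n$. If $\chi$ has no simple vertex, use (ii) as the definition. If $\chi=Fu_{ax}u_{xb}$ with $x$ simple, define
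\begin{equation}\label{eq:rec}
\Lambda(\chi)=d\,\Lambda\bigl(FR^{V\setminus\{x\},k(x)}_{ab}\bigr).
\end{equation}
We must check that two simple vertices $x,y$ give the same value. Put $T=V\setminus\{x,y\}$, $k=k(x)$, and $\ell=k(y)$. In each case we eliminate $x$ by \eqref{eq:rec} and then $y$ by the induction hypothesis (i) with $S=T$.

Suppose first that $x$ and $y$ are not adjacent. Then $\chi$ is a constant multiple of $FG_{ax}G_{xb}G_{a'y}G_{yb'}$, where now $F$ is supported in $T$ and $a,b,a',b'\in T$. We omit the constant. If $k\ne\ell$, both orders of elimination give $\Lambda(FR^{T,k}_{ab}R^{T,\ell}_{a'b'})$. If $k=\ell$, then \eqref{eq:add} gives
\[
\frac{r\,\Lambda(FR^{T,k}_{ab}R^{T,k}_{a'b'})-\Lambda(FG_{ay}G_{yb}G_{a'y}G_{yb'})}{r-1},
\qquad r=d-|T_k|.
\]
The other order gives the same expression with $x$ in place of $y$. The two agree by (iii) on supports of size less than $n$.

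Suppose next that there is an edge, say from $x$ to $y$. Then $k\ne\ell$, and $\chi$ is a constant multiple of $FG_{ax}G_{xy}G_{yb}$, with $F$ supported in $T$ and $a,b\in T$. Both orders give
\[
\frac{\Lambda\Bigl(F\Bigl[G_{ab}-\sum_{w}G_{aw}G_{wb}-\sum_{w'}G_{aw'}G_{w'b}+\sum_{w,w'}G_{aw}G_{ww'}G_{w'b}\Bigr]\Bigr)}{(d-|T_k|)(d-|T_\ell|)},
\]
where $w$ ranges over $T_k$ and $w'$ over $T_\ell$. Thus $\Lambda$ is well defined.

Property (iii) follows inductively from \eqref{eq:rec}. For its last assertion, note that every character in $R^{S,k}_{ab}$ has the same in-degree minus out-degree as $u_{ax}u_{xb}$ at every vertex.

It remains to prove (i) for $|S|+1=n$. If $a$ or $b$ lies in $\V_k$, then $G_{ax}G_{xb}$ and $R^{S,k}_{ab}$ are both zero. If $a=b\notin\V_k$, both equal $1/d$. In the remaining case, take $F$ to be a character. Then $x$ is simple in $Fu_{ax}u_{xb}$, and \eqref{eq:rec} gives (i) with $S'=\supp F\cup\{a,b\}$ in place of $S$. Enlarge $S'$ to $S$ one label $y$ at a time. If $k(y)\ne k$, nothing changes. If $k(y)=k$, the induction hypothesis gives $\Lambda(FG_{ay}G_{yb})=\Lambda(FR^{S',k}_{ab})$. By \eqref{eq:add}, adding $y$ therefore does not change $\Lambda(FR^{S',k}_{ab})$.
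\end{proof}

We next show that these coefficients are small enough to define a positive density.

\begin{lemma}\label{lem:small}
If $|S|\le t$, then
\[
\sum_{\chi\ne1,\ \supp\chi\subseteq S}|\Lambda(\chi)|\le\frac14.
\]
\end{lemma}

\begin{proof}
Let $A_n$ be the maximum of $\sum_{\supp\chi=V}|\Lambda(\chi)|$ over sets $V$ of size $n$. Then $A_0=1$ and $A_1=A_2=0$, since a simple vertex has two distinct neighbors. Put $A_{-1}=0$.

Let $3\le n\le|S|$. Every $\chi$ with support $V$ and $\Lambda(\chi)\ne0$ has the form $Fu_{ax}u_{xb}$ with $x$ simple. There are at most $n(n-1)(n-2)$ choices of $(x,a,b)$. By \eqref{eq:rec},
\[
|\Lambda(\chi)|\le\frac1{d-n}\Bigl(\sqrt d\,|\Lambda(Fu_{ab})|+\sum_{y\in V_{k(x)}\setminus\{x\}}|\Lambda(Fu_{ay}u_{yb})|\Bigr),
\]
where the first term is absent if $k(a)=k(b)$. For fixed $x,a,b,y$, the maps $\chi\mapsto Fu_{ab}$ and $\chi\mapsto Fu_{ay}u_{yb}$ are injective. The support of an image is obtained from $V\setminus\{x\}$ by deleting a subset of $\{a,b\}$ or of $\{a,b,y\}$, respectively. Hence
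\begin{align*}
A_n\le\frac{n(n-1)(n-2)}{d-n}\Bigl[&\sqrt d\,(A_{n-1}+2A_{n-2}+A_{n-3})\\
&+n(A_{n-1}+3A_{n-2}+3A_{n-3}+A_{n-4})\Bigr].
\end{align*}

Put $\theta=2d^{-1/6}$, so that $n\theta\le t\theta\le1/2$. We prove $A_n\le n!\,\theta^n$ by induction. For $j=1,2,3,4$, the induction hypothesis bounds $n(n-1)(n-2)A_{n-j}/(n!\,\theta^n)$ by
\[
\frac{\theta^{-3}}4,\qquad\frac{\theta^{-3}}2,\qquad\theta^{-3},\qquad\frac{\theta^{-4}}{n-3},
\]
respectively, with the last term occurring only for $n\ge4$. Since $\theta^{-3}=\sqrt d/8$ and $n\le d^{1/6}/4$,
\[
\frac{A_n}{n!\,\theta^n}
\le\frac{\frac94\sqrt d\,\theta^{-3}+\frac{19}4n\theta^{-3}+4\theta^{-4}}{d-n}
\le\frac{\frac9{32}d+\frac{51}{128}d^{2/3}}{\frac34d}<1.
\]
The sum in the lemma is therefore at most $\sum_{n\ge3}\binom tn n!\,\theta^n\le\sum_{n\ge3}2^{-n}=1/4$.
\end{proof}

\begin{theorem}[Local models without genuine MUBs]\label{thm:model}
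For all $d$ and $m$ and every integer $1\le t\le d^{1/6}/4$, there is a $t$-local model.
\end{theorem}

\begin{proof}
For $|S|\le t$, put
\[
p_S=\sum_{\supp\chi\subseteq S}\Lambda(\chi)\,\overline\chi.
\]
By Lemmas~\ref{lem:Lambda} and~\ref{lem:small}, this function is real, continuous, and at least $3/4$. It is a probability density for Haar measure on $\T_S$, and integration against it agrees with $\Lambda$. In particular, these densities have consistent marginals.

The off-diagonal entries in a row of $(G_{ab})_{a,b\in S}$ have absolute sum at most $t/\sqrt d<1$. This matrix is therefore the Gram matrix of $|S|<d$ linearly independent vectors in $\C^d$, unique up to a common unitary. To sample from $\mu_S$, draw the phases from $p_S$, choose such vectors, and apply a Haar-random unitary.

Condition (L1) holds by construction. A unitarily invariant law is determined by the law of its Gram matrix, so (L2) follows from consistency of the $p_S$, and (L3) from Lemma~\ref{lem:Lambda}(iii).

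Let $X$ be the left side of (L4) minus the right side, and let $L$ be the span of $v_S$. Given $v_S$, the new phases have density $p_{S\cup\{x\}}/p_S$. They determine the projection of $v_x$ onto $L$, and the remaining component is uniform on a sphere in $L^\perp$. Thus $X$ is block diagonal for $L\oplus L^\perp$ and scalar on $L^\perp$. For $a,b\in S$, the entry $v_a^*Xv_b$ is a continuous function on $\T_S$. By Lemma~\ref{lem:Lambda}(i), it is orthogonal in $L^2(p_S)$ to every trigonometric polynomial, so it is zero. Hence $X$ vanishes on $L$. Finally, $\Tr X=0$, so $X=0$.
\end{proof}

Lemma~\ref{lem:genuine} and Theorems~\ref{thm:transfer} and~\ref{thm:model} now give the main result.

\begin{theorem}[Basiswise cubic lower bound]\label{thm:main}
Let $d\ge2$, $m\ge1$, and $t(d)=\max\{N(d),\lfloor d^{1/6}/4\rfloor\}$. Every basiswise cubic refutation of the combined system has degree at least $2t(d)+2$. In particular, its degree is at least eight, is greater than $d^{1/6}/2$, and is at least $2d+4$ if $d$ is a prime power.
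\end{theorem}

\begin{remark}
By \eqref{eq:local}, the bound persists if \eqref{eq:ref} may also contain arbitrary polynomials in at most $t(d)$ vectors that are nonnegative whenever those vectors satisfy (O) and (U). These additional terms count toward the total degree but need no restriction on basis degree.
\end{remark}

\section{A separation from basis degree four}

We now show that three cannot be replaced by four in Theorem~\ref{thm:main}. The certificate is the Welch bound \cite{Welch}. For the quartic formulation, degree eight also follows by substitution from \cite[Theorem 8.1]{Sarkar}. The semidefinite formulation needs an additional step.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $m\ge d+2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The quartic and semidefinite formulations each have a refutation of degree eight in which all $f_i$ and $g_j$ have basis degree at most four.
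\item The quartic formulation has a refutation of degree at most $4d^2$ with no squares.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $p\preceq q$ if $q-p$ is a sum of terms allowed in degree eight, and $p\equiv q$ if only equality terms are needed. Fix $x=v_a$ and another basis $y_1,\ldots,y_d$. Put
\[
z_j=\ip{x}{y_j},\qquad s_1=\sum_j|z_j|^2,\qquad s_2=\sum_j|z_j|^4,\qquad c=1/\sqrt d.
\]
We claim that $s_2\preceq1/d+c\lambda$ for all small $\lambda>0$. In the quartic formulation, $s_2\equiv1/d$.

In the semidefinite formulation, let $R=I-\sum_jy_jy_j^*$. Using (O) and the Frobenius norm, we have $\|R\|^2\equiv0$ and
\[
0\preceq\|R-2\lambda^2xx^*\|^2\equiv-4\lambda^2(1-s_1)+4\lambda^4.
\]
Thus $1-\lambda^2\preceq s_1$. Let $M_j$ be the constraint matrix for $(x,y_j)$. For each coordinate $r$, consider the cubic vector
\[
g_{jr}=\begin{pmatrix}-z_jx_r\\ cx_r+\lambda\overline{z_j}\,y_{j,r}\end{pmatrix}.
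\]
Since $M_j(-z_j,c)^T=(0,c^2-|z_j|^2)^T$, expansion gives
\[
0\preceq\sum_{j,r}g_{jr}^*M_jg_{jr}\equiv c(1-s_1)+2\lambda\Bigl(\frac{s_1}d-s_2\Bigr)+c\lambda^2s_1.
\]
For small $\lambda$, the number $\kappa=c-2\lambda/d-c\lambda^2$ is positive, so
\[
2\lambda s_2\preceq c-\kappa s_1\preceq c-\kappa(1-\lambda^2)\le\frac{2\lambda}d+2c\lambda^2.
\]
This proves the claim.

Let $\Pi$ be the projection onto the symmetric subspace of $\C^d\otimes\C^d$. Then
\begin{align*}
0\preceq\Bigl\|\sum_aP_a\otimes P_a-\frac{2m}{d+1}\Pi\Bigr\|^2
&\equiv\sum_{a,b}|z_{ab}|^4-\frac{2m^2d}{d+1}\\
&\preceq\frac{m(d-1)(d+1-m)}{d+1}+md(m-1)c\lambda.
\end{align*}
The last expression is a negative constant for small $\lambda$. Rescaling gives a refutation.

(b) Choose $d^2$ labels, with at most $d-1$ in each basis. The matrices $Q_a=P_a-\|v_a\|^2I/d$ are traceless, so $\det(\Tr Q_aQ_b)$ over these labels is the zero polynomial. Each entry is quartic and is congruent, in degree four, to $\delta_{ab}-1/d$ within a basis and to zero across bases. This constant matrix is positive definite, because its blocks have order less than $d$. Expanding the determinant gives a refutation of degree at most $4d^2$.
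\end{proof}

For prime powers, a low-degree refutation must have basis degree at least four in many bases at once.

\begin{theorem}\label{thm:heavy}
Let $d$ be a prime power and $4\le s\le d+1$. Every refutation of degree at most $2s$ of the quartic formulation contains a square $|f|^2$ such that $f$ has degree at least four in each of at least $d+6-s$ bases.
\end{theorem}

\begin{proof}
Use the model of Lemma~\ref{lem:genuine}. Its functional $\Et$ is an actual expectation on polynomials involving at most $d+1$ bases. Suppose that $\deg f\le s$ and that $f$ has degree at least four in at most $d+5-s$ bases. Apply Lemma~\ref{lem:localize}, with $M=1$ and with $W$ the set of all labels in those bases.

If a resulting $h$ has $|S|\le s-4$, it involves at most $d+1$ bases, so $\Et[|h|^2]\ge0$. If $|S|\ge s-3$, then $h$ has degree at most three in $v_W$. It therefore has basis degree at most three, and $\Et[|h|^2]\ge0$ by the proof of Theorem~\ref{thm:transfer}. Thus $\Et[|f|^2]\ge0$, and no refutation can use only such squares.
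\end{proof}

For $s=4$ the count is $d+2$. The Welch certificate applied to $d+2$ bases attains it.

\section{Consequences for vector, Gram, and projector coordinates}

Every refutation of degree at most seven is basiswise cubic. Theorems~\ref{thm:main} and~\ref{thm:upper} therefore determine how far the unrestricted lower bounds of \cite{Sarkar} extend.

\begin{corollary}
For $d\ge2$ and $m\ge d+2$, the least refutation degree is exactly eight in both the quartic and the semidefinite formulation.
\end{corollary}

The lower bound also applies after a change of coordinates. The \emph{Gram formulation} has variables $Z_{ab}=\overline{Z_{ba}}$ for $k(a)\ne k(b)$, with $Z_{ab}=\delta_{ab}$ held constant within a basis. Its constraints are
\[
|Z_{ab}|^2=\frac1d\quad(k(a)\ne k(b)),\qquad
\sum_{x\in\V_k}Z_{ax}Z_{xb}=Z_{ab}\quad(\text{all }a,b,k).
\]
Unbiasedness is quadratic here, as it is in projector coordinates, but this does not lower the refutation degree.

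\begin{corollary}
Suppose $t(d)\ge7$, which holds for prime powers $d\ge7$ and for all sufficiently large $d$. For $m\ge d+2$, the least refutation degree of the Gram formulation is exactly eight.
\end{corollary}

\begin{proof}
Substitute $Z_{ab}=z_{ab}$ for $k(a)\ne k(b)$. Each variable has basis degree one, and the constraints become degree-four consequences of (O), (U), and (C). A refutation of degree at most seven would thus become a basiswise cubic refutation of degree at most $14$, contrary to Theorem~\ref{thm:main}.

Conversely, substitute $v_a=(Z_{xa})_{x\in\V_1}$ into the quartic certificate of Theorem~\ref{thm:upper}(a). Then $z_{ab}-Z_{ab}$ is itself a constraint, so (O) and (U) follow in degrees two and four. The result is a refutation of degree eight.
\end{proof}

Finally, consider the centered projector system of \cite[Section 8]{Sarkar}. It has variables $q_a\in\R^D$, where $D=d^2-1$, and constraints
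\begin{equation}\label{eq:centered}
\ip{q_a}{q_b}=\begin{cases}\delta_{ab}-1/d,&k(a)=k(b),\\0,&k(a)\ne k(b).\end{cases}
\end{equation}
The variable $q_a$ represents $P_a-I/d$, so the analogue of our restriction is that each squared polynomial be affine in the $q$-variables of each basis. The degree-four certificate in \cite{Sarkar} squares polynomials that are quadratic in each basis.

\begin{theorem}[Exact cost in the centered projector system]\label{thm:centered}
Let $d\ge2$ and $m\ge d+2$. Among refutations of \eqref{eq:centered} whose squared polynomials are affine in each basis, the least degree is exactly $2d^2$. This degree is attained with no squares.
\end{theorem}

\begin{proof}
Choose an orthonormal basis $e_0,\ldots,e_{d-1}$ of $\R^d$ with $e_0$ constant, and put $y_{k,j}=\sum_ie_j(i)q_{(k,i)}$. The constraints are linearly equivalent to the following: the $m(d-1)$ vectors $y_{k,j}$ with $j\ge1$ are orthonormal, and all inner products involving a vector $y_{k,0}$ vanish. Since $m(d-1)\ge D+1$, we can form the Gram determinant of $D+1$ of the former vectors. It is the zero polynomial and is congruent to $1$. This gives a refutation of degree $2D+2=2d^2$.

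For the lower bound, set $y_{k,0}=0$ and define a functional on monomials of degree at most $2D+1$. Give a monomial the value zero if it has odd degree in some vector. Any other monomial involves at most $D$ vectors, and we give it its expectation under a Haar-random orthonormal frame. The functional vanishes on multiples of the constraints by the argument of Lemma~\ref{lem:ideal}, with parity in place of charge.

A polynomial of degree at most $D$ that is affine in each basis is a sum of pieces, each multilinear in a different set of at most $D$ vectors. Different pieces are orthogonal by parity. The value on the square of each piece is an actual expectation and is nonnegative. Hence no refutation of the stated kind has degree at most $2D+1$.
\end{proof}

\section{Scope and limitations}

Theorem~\ref{thm:main} concerns basiswise cubic refutations, and Theorem~\ref{thm:upper} shows that it is false for unrestricted SoS. Its proof uses the symmetries of the system. It does not cover formulations that break them by fixing a basis or normalizing phases.

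The thresholds for basis degree and for unrestricted total degree are exact, as is the degree in Theorem~\ref{thm:centered}. The growth of the basiswise cubic degree in vector coordinates is not determined. For the quartic formulation with $m\ge d+2$, it lies between $2t(d)+2$ and $4d^2$. The exponent $1/6$ comes from the absolute summation in Lemma~\ref{lem:small}, and we do not claim that it is optimal.

In dimension six, the three known MUBs rule out refutations through degree seven, for every $m$. This does not determine the degree needed to refute seven bases, whose nonexistence now has computer-assisted proofs \cite{OpenAI,YLLD}.

\end{document}
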